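# Learning sparse gradients at the dimension-free minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Xie proved that if the partial derivatives of a regression function lie in the reproducing kernel Hilbert space of a $C^2$ kernel, and the design density is $\theta$-Hölder, then the gradient can be learned in $L^2$ at the rate $n^{-\theta/(4(p+2+2\theta))}$. We remove the dimension $p$ from the exponent. A convex program with the same sparsity penalty and a new data fitting term attains $(\log(2p)/n)^{(1+\theta)/(6+2\theta)}$ on the cube, and $(\log(2p)/n)^{1/6}$ if the density is merely bounded. No source condition, eigenvalue decay or lower bound on the density is assumed. The same exponent holds on a known compact manifold of any dimension. We prove matching minimax lower bounds. We also show that the algorithm has to be changed: under any tuning, the original one has worst-case error of order at least $n^{-2/p}$.

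**Keywords:** gradient learning, variable selection, minimax rate, reproducing kernel Hilbert space.

## 1. Introduction

When many variables are measured, one wants to know which of them affect the response and along which directions it varies. The gradient of the regression function $f_\rho$ answers both questions. Its zero components mark the irrelevant variables, and its outer product spans the effective dimension reduction (EDR) space. It is therefore important to know how the accuracy of gradient estimation from $n$ samples depends on the number of variables $p$.

Mukherjee and Zhou [2] estimated the gradient in a reproducing kernel Hilbert space (RKHS) by fitting Taylor expansions between nearby samples. Mukherjee, Wu and Zhou [3] obtained the rate $n^{-\theta/(2(2d+4+5\theta))}$ for this method on a $d$-dimensional manifold, and asked for the optimal rates. Ye and Xie [1] introduced sparse gradient learning (SGL), whose penalty is $\sum_j\|f^j\|_K$. Their main theorem assumes $K\in C^2$, $\nabla f_\rho\in\mathbb H_K^p$, a bounded $\theta$-Hölder density and a boundary condition, and gives the rate
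$$n^{-\theta/(4(p+2+2\theta))}.\tag{1}$$
On a manifold, $d$ replaces $p$. Lv [5] refined the generalization bounds for gradient learning by using the capacity of the kernel class. Guo [4] gave a bound for an early stopping variant whose exponent is free of $p$ when $p$ is large. By Theorem 4 below, such a bound for that algorithm cannot be uniform under the hypotheses of [1]. Other derivative-based selection methods appear in [6, 7].

A second approach is to estimate $f_\rho$ and differentiate. Over classical smoothness classes this leads to the dimension-dependent exponents of Stone [9]; see [10, 11, 12] for recent results. He, Wang and Lv [8] obtained the dimension-free rate $n^{-(2r-1)/(4r+2)}$ under a source condition, namely that $f_\rho$ is in the range of the $r$-th power of the kernel integral operator, with $1/2<r\le1$. This is at best $n^{-1/6}$, and it gives no rate under RKHS membership alone.

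In this article we show that the hypotheses of [1] already allow a dimension-free exponent, and we determine it. The exponent in (1) is at most $1/20$ and tends to zero as $p$ grows. We replace it by $1/6$ for an arbitrary support, and by $(1+\theta)/(6+2\theta)$ on a cube or a known manifold. Both values are optimal. For Lipschitz densities the rate is $(\log p/n)^{1/4}$, which for $p\gg n$ is the minimax rate of *linear* regression over an $\ell^1$ ball [13].

Several ingredients are borrowed. Choosing linear weights by balancing worst-case bias against variance is the method of [14, 15, 16], and representing derivatives by weighted averages of responses goes back to average derivative estimation [17]. Our constraints follow the Dantzig and matrix uncertainty selectors [18, 19], imposed at several scales in the spirit of Lepskii [20]. The main new step is Proposition 4, which turns a one-dimensional interpolation inequality into weights whose size does not depend on the dimension.

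Section 2 defines the estimator and states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 treats computation, and Section 6 discusses limitations.

## 2. Sparse gradient learning for regression

### 2.1 Basic definitions

Let $\mathcal Z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from $\rho$, with $|y|\le M$ and $f_\rho(x)=E(y|x)$. After rescaling, the marginal $\rho_X$ is supported in $Q=[0,1]^p$. We write $\|\cdot\|_\rho$ for the $L^2_{\rho_X}$ norm. We give $\mathbb R^n$ the norm $\|v\|_n^2=\frac1n\sum_iv_i^2$, and use the same symbol for the empirical $L^2$ norm of a function.

Each coordinate may have its own Mercer kernel $K_j$, with RKHS $\mathbb H_j$ and sections $K_{j,x}=K_j(x,\cdot)$. The setting of [1] is $K_1=\dots=K_p$. There the RKHS is defined on all of $\mathbb R^p$ [1, §4.1]; we need it only on $Q$. We make three assumptions.

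**(K)** $K_j\in C^2(Q\times Q)$, and both $K_j(x,u)$ and $\partial_{x^j}\partial_{u^j}K_j(x,u)$ are at most $1$ on the diagonal $u=x$.

**(F)** $f_\rho\in C^1(Q)$ and $\partial_jf_\rho\in\mathbb H_j$. We put $R_j=\|\partial_jf_\rho\|_{K_j}$ and $R=\sum_jR_j$.

**(D$_\theta$)** Let $0\le\theta\le1$. For each $j$, we have $d\rho_X=q_j(x^j,x^{-j})\,dx^j\,d\nu_j(x^{-j})$ for some probability measure $\nu_j$ on the remaining coordinates, where
$$0\le q_j\le c_\rho,\qquad |q_j(t,z)-q_j(t',z)|\le c_\rho|t-t'|^\theta .$$

The bounds in (K) are a normalization. If $\nu_j$ is Lebesgue measure, (D$_\theta$) is implied by the density condition of [1] on the cube, and (D$_0$) only says that the density is bounded. If $\nu_j$ is the marginal of $x^{-j}$, the condition concerns one-dimensional conditional densities, so $c_\rho$ need not grow with $p$. Necessarily $c_\rho\ge1$.

Fix a confidence parameter $0<\eta<1$ and set
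$$\gamma=\frac{1+\theta}{3+\theta}\in\Big[\frac13,\frac12\Big],\qquad \ell=4\log\frac{2p}\eta,\qquad\delta=\sqrt{\ell/n}.$$

### 2.2 Regularization framework

We replace the Taylor approximation by an exact path integral. Let $x[j,t]$ be $x$ with its $j$-th coordinate set to $t$. Define $\psi_{jk}(x)\in\mathbb H_k$ by
$$\psi_{jj}(x)=\int_0^{x^j}K_{j,x[j,t]}\,dt,\qquad \psi_{jk}(x)=x^k\int_0^1K_{k,\,t\,x[j,0]}\,dt\quad(k\ne j).$$
All these vectors have norm at most $1$, and $\psi_{jk}(x)$ does not depend on $x^j$ when $k\neq j$. Integrating $\nabla f_\rho$ along the segments from $0$ to $x[j,0]$ to $x$ gives
$$f_\rho(x)=f_\rho(0)+\sum_{k=1}^p\langle\partial_kf_\rho,\psi_{jk}(x)\rangle_{K_k}.\tag{2}$$

Define $S_j:\mathbb H_j\to\mathbb R^n$ and $\Psi_{jk}:\mathbb H_k\to\mathbb R^n$ by
$$S_jg=(g(x_i))_i,\qquad \Psi_{jk}g=(\langle g,\psi_{jk}(x_i)\rangle)_i .$$
We approximate $S_j\partial_jf_\rho$ by $W\mathbf y$, where $\mathbf y=(y_i)_i$ and $W$ is an $n\times n$ matrix with $W\mathbf 1=0$. The quality of $W$ is measured by
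$$B_j(W)=\|W\Psi_{jj}-S_j\|,\qquad V_j(W)=\max_{k\ne j}\|W\Psi_{jk}\|+3\delta\|W\|_F .$$
Here $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and an empty maximum is zero.

The grid $\mathcal T=\{2^{-m}:0\le m\le\lceil\log_2p\rceil\}$ has at most $p$ elements. For $\tau\in\mathcal T$, let $W_{j\tau}$ be the minimizer of least Frobenius norm in
$$\mathcal A_j(\tau)=\min_{W\mathbf 1=0}\{\tau B_j(W)+V_j(W)\}.\tag{3}$$
These matrices do not depend on the responses.

Given $\Lambda>0$, our estimator $\vec f_{\mathcal Z}=(f^1_{\mathcal Z},\dots,f^p_{\mathcal Z})$ is any solution of the convex program
$$\begin{aligned}&\text{minimize }\ \sum_{j=1}^pr_j\quad\text{over } f^j\in\mathbb H_j,\ r_j\ge\|f^j\|_{K_j},\\
&\text{subject to }\ \|S_jf^j-W_{j\tau}\mathbf y\|_n\le r_jB_j(W_{j\tau})+\Lambda V_j(W_{j\tau})\quad\text{for all }j\text{ and }\tau\in\mathcal T.\end{aligned}\tag{4}$$
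If (4) is infeasible, we put $\vec f_{\mathcal Z}=0$. The estimator has no bandwidth and uses neither $\theta$ nor $c_\rho$.

### 2.3 Error analysis

**Theorem 1.** *Assume (K), (F) and (D$_\theta$), and let $\Lambda\ge\max\{M,R\}$. There is an absolute constant $C$ such that, for all $n,p\geq1$, the following holds with confidence $1-\eta$. For every $j$, $\|f^j_{\mathcal Z}\|_{K_j}\le R_j$ and*
$$\|f^j_{\mathcal Z}-\partial_jf_\rho\|_\rho\le\Delta_j:=Cc_\rho^{\frac{1-\gamma}2}\Lambda\Big(\frac{R_j}\Lambda+\frac1p\Big)^{1-\gamma}\Big(\frac{\log(2p/\eta)}n\Big)^{\gamma/2}.\tag{5}$$
*Consequently,*
$$\|\vec f_{\mathcal Z}-\nabla f_\rho\|_\rho\le2Cc_\rho^{\frac{1-\gamma}2}\Lambda\Big(\frac{\log(2p/\eta)}n\Big)^{\frac{1+\theta}{6+2\theta}}.\tag{6}$$
*Both bounds also hold in the norm $\|\cdot\|_n$.*

The hypotheses of [1, Theorem 1] imply (D$_0$), whatever the support. So (1) improves to $n^{-1/6}$, even with the Hölder and boundary conditions dropped.

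The next theorem is the manifold version. Let $\Phi:X\to\mathbb R^p$ be the inclusion of a compact $C^\infty$ submanifold of dimension $d$, possibly with boundary. Fix smooth embeddings $\varphi_1,\dots,\varphi_N:[0,1]^d\to X$ whose images cover $X$.

**Theorem 2.** *Suppose $d\rho_X/dV$ is bounded by $c_\rho$ and is $\theta$-Hölder on $X$ with constant $c_\rho$. Let $K\in C^2(X\times X)$, $f_\rho\in C^2(X)$ and $\vec f_\rho:=d\Phi(\nabla_Xf_\rho)\in\mathbb H_K^p$. Let $\Lambda\ge\max\{M,\sum_j\|f_\rho^j\|_K\}$. The estimator $\vec f_{\mathcal Z}\in\mathbb H_K^p$ of Section 3.2 satisfies $\sum_j\|f^j_{\mathcal Z}\|_K\le\Lambda$ and, with confidence $1-\eta$,*
$$\|(d\Phi)^*\vec f_{\mathcal Z}-\nabla_Xf_\rho\|_\rho\le\|\vec f_{\mathcal Z}-\vec f_\rho\|_\rho\le C\Lambda\Big(\frac{\log(2/\eta)}n\Big)^{\frac{1+\theta}{6+2\theta}}.$$
*The constant $C$ depends only on $c_\rho$, $K$ and the charts.*

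Unlike SGL, this estimator uses the charts, so the manifold must be known. Taking $d=p$ covers compact Euclidean domains with smooth boundary.

We say that the minimax error over a class is at least $\varepsilon$ if every estimator has $\|\cdot\|_\rho$-error at least $\varepsilon$, with probability at least $1/3$, for some $\rho$ in the class.

**Theorem 3.** *Let $M=\Lambda=1$. There is an absolute constant $c>0$ such that the following hold for all $n,p,\theta$, with kernels that do not depend on $n$.*

*(a) For suitable $K_1,\dots,K_p$, the minimax error under the hypotheses of Theorem 1, with $c_\rho=30$, is at least $c\min\{1,\log(2p)/n\}^{\gamma/2}$.*

*(b) For a suitable common kernel it is at least $cn^{-\gamma/2}$, even if the joint density is $\theta$-Hölder on $Q$. The same holds in Theorem 2 on every $X$, with $c$ and $c_\rho$ depending on $X$.*

*(c) For a suitable common kernel, the minimax error under the hypotheses of [1, Theorem 1], over all supports admissible with $c_\rho=8p$, is at least $cn^{-1/6}$.*

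Call a method a *kernel matrix algorithm* if it returns $\sum_i\mathbf c_iK(x_i,\cdot)$, where the $\mathbf c_i\in\mathbb R^p$ are measurable functions of $\mathcal Z$ and the matrix $[K(x_i,x_l)]$. By the representer theorem of [1], SGL is of this type, even when its bandwidth and penalty are tuned from the data. So are the methods of [2, 3, 4].

**Theorem 4.** *For each $p$ there are $c_p>0$ and $n_p$ with the following property. For every $n\ge n_p$ and every kernel matrix algorithm, there are a common kernel satisfying (K) and a function $f_\rho$ with $|f_\rho|\le1$ and $R\le1$ for which the error is at least $c_pn^{-2/p}$ with probability at least $1/3$. The design is uniform on $Q$, and there is no noise.*

On the same problems, Theorem 1 gives the rate $n^{-1/4}$.

### 2.4 Variable selection and effective dimension reduction

Let $\mathcal S=\{j:f^j_{\mathcal Z}\ne0\}$. On the event of Theorem 1,
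$$\{j:\|\partial_jf_\rho\|_\rho>\Delta_j\}\subset\mathcal S\subset\{j:\partial_jf_\rho\ne0\}.$$
The first inclusion follows from (5), and the second from $\|f^j_{\mathcal Z}\|_{K_j}\le R_j$. Thus no irrelevant variable is selected, and no irrepresentability condition is needed.

The EDR space is the range of $G=E[\nabla f_\rho\nabla f_\rho^T]$. Put $\widehat G=\frac1n\sum_i\vec f_{\mathcal Z}(x_i)\vec f_{\mathcal Z}(x_i)^T$. On the event of Theorem 1, both vector fields have length at most $\Lambda$. Inequality (7) below therefore gives, with confidence $1-2\eta$,
$$\|\widehat G-G\|_F\le2\Lambda\|\vec f_{\mathcal Z}-\nabla f_\rho\|_n+4\Lambda^2\delta .$$
So the sparse matrix $\widehat G$ converges at least at the rate (6).

## 3. Convergence Analysis

We use the following published facts.

* By [21, Theorem 1], a $C^2$ kernel has $\mathbb H_K\subset C^1(Q)$. The functional $g\mapsto\partial_jg(x)$ has squared norm $\partial_{x^j}\partial_{u^j}K(x,u)|_{u=x}$.
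* By [22, Theorem 3.5], independent centered Hilbert space vectors with $\|\xi_i\|\le b_i$ satisfy $\|\sum\xi_i\|\le(2\ell\sum b_i^2)^{1/2}$, except with probability $2e^{-\ell}$.
* By [23, Lemma 2], the mean of $n$ i.i.d. Hilbert space vectors with $\|\xi\|\le A$ and $E\|\xi\|^2\le\sigma^2$ is within $2A\delta^2+\sqrt2\sigma\delta$ of $E\xi$, except with probability $2e^{-\ell}$. In particular,
$$\Big\|\frac1n\sum_i\xi_i-E\xi\Big\|\le4\sigma\delta\qquad\text{if }\|\xi\|\le\sigma/\delta.\tag{7}$$

### 3.1 Convergence Analysis in the Euclidean Setting

Fix a coordinate $j$. Write $(u\otimes v)g=\langle v,g\rangle u$, and put
$$L=E[K_{j,x}\otimes K_{j,x}],\qquad L_n=S_j^*S_j,\qquad\beta=\frac{1-\gamma}\gamma=\frac2{1+\theta}\in[1,2].$$
Then $\|L^{1/2}g\|_{K_j}=\|g\|_\rho$ and $\|L_n^{1/2}g\|_{K_j}=\|g\|_n$. The constants $C_0,C_1,\dots$ are absolute.

#### 3.1.1 Comparative Analysis

We first compare a derivative with its primitive under a weight that may vanish.

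**Lemma 1.** *Let $q:[0,1]\to[0,c]$ satisfy $|q(x)-q(x')|\le c|x-x'|^\theta$. For $F\in C^2[0,1]$ put $N_F=\int_0^1(F'^2+F''^2)$. Then for all $t>0$,*
$$\int_0^1F'^2q\le C_1\Big(t^{-2}\int_0^1F^2q+c\,t^{1+\theta}N_F\Big).$$

*Proof.* We first show that the set $E_t=\{|F|<t|F'|\}$ satisfies
$$\int_{E_t}F'^2\le16\,tN_F.\tag{8}$$
Let $H(u,v)=tv^2\arctan\omega$ with $\omega=u/(tv)$, and let $H(u,0)=0$. For $v\neq0$,
$$H_u=\frac v{1+\omega^2},\qquad H_v=tv\Big(2\arctan\omega-\frac\omega{1+\omega^2}\Big).$$
Hence $|H|\le\frac\pi2tv^2$, $|H_u|\le|v|$ and $|H_v|\le\pi t|v|$. These bounds also show that $H\in C^1(\mathbb R^2)$. It follows that
$$\frac d{dx}H(F,F')\ge\tfrac12F'^2\,\mathbf 1_{E_t}-\pi t|F'F''|.$$
Integrate, using $\int|F'F''|\le N_F/2$ and $\sup F'^2\le\int F'^2+2\int|F'F''|\le2N_F$. This gives $\int_{E_t}F'^2\le5\pi tN_F$, which proves (8).

The lemma is trivial for $t\ge1$. For $t<1$ we may assume that $1/t$ is an integer, at the cost of a factor $4$. Split $[0,1]$ into intervals $I$ of length $t$. On each, the classical interpolation inequality [24, Chapter 5] reads
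$$\int_IF'^2\le C_0\Big(t^{-2}\int_IF^2+t^2\int_IF''^2\Big).$$
If $\sup_Iq\le2\inf_Iq$, this gives
$$\int_IF'^2q\le C_0\Big(2t^{-2}\int_IF^2q+ct^2\int_IF''^2\Big).$$
Otherwise $\sup_Iq\le2(\sup_Iq-\inf_Iq)\le2ct^\theta$. Since $F'^2\le t^{-2}F^2$ outside $E_t$, we then have
$$\int_IF'^2q\le t^{-2}\int_IF^2q+2ct^\theta\int_{I\cap E_t}F'^2.$$
Sum over $I$, and use (8) and $t^2\le t^{1+\theta}$. ∎

Let $P$ be the orthogonal projection $PF=F-E(F|x^{-j})$ of $L^2_{\rho_X}$. For $g\in\mathbb H_j$ define
$$Ug=P\langle g,\psi_{jj}(\cdot)\rangle,\qquad N(g)=\iint\big(g^2+(\partial_jg)^2\big)\,dx^j\,d\nu_j .$$

**Proposition 1.** *Every $g\in\mathbb H_j$ satisfies*
$$\|g\|_\rho^{1+\beta}\le C_2\|Ug\|_\rho\,(c_\rho N(g))^{\beta/2}.\tag{9}$$
*Every orthonormal family $(g_k)$ in $\mathbb H_j$ satisfies $\sum_kN(g_k)\le2$.*

*Proof.* For fixed $x^{-j}$, the function $x^j\mapsto Ug(x)$ is $C^2$ with derivative $g$. Apply Lemma 1 and integrate with respect to $\nu_j$:
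$$\|g\|_\rho^2\le C_1\big(t^{-2}\|Ug\|_\rho^2+c_\rho t^{1+\theta}N(g)\big).$$
Choose $t^{3+\theta}=\|Ug\|_\rho^2/(c_\rho N(g))$, passing to a limit if either quantity vanishes. We obtain
$$\|g\|^2_\rho\le2C_1\|Ug\|_\rho^{2\gamma}(c_\rho N(g))^{1-\gamma}.$$
Raising this to the power $1/(2\gamma)$ gives (9).

By Bessel's inequality and (K), $\sum_kg_k(x)^2\le1$ and $\sum_k(\partial_jg_k(x))^2\le1$ at every $x$. Integration gives the second claim. ∎

#### 3.1.2 Error Decomposition

**Proposition 2.** *Except with probability $2p^2e^{-\ell}$, the following holds for all $j$. We have $\|f^j_{\mathcal Z}\|_{K_j}\le R_j$, and*
$$\|f^j_{\mathcal Z}-\partial_jf_\rho\|_n\le2\Lambda\mathcal A_j(\tau)\qquad\text{for every }\tau\in\mathcal T\text{ with }\tau\ge R_j/\Lambda.$$

*Proof.* Let $W=W_{j\tau}$ and $\epsilon_i=y_i-f_\rho(x_i)$. By (2) and $W\mathbf1=0$,
$$W\mathbf y-S_j\partial_jf_\rho=(W\Psi_{jj}-S_j)\partial_jf_\rho+\sum_{k\ne j}W\Psi_{jk}\partial_kf_\rho+W\epsilon .$$
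Given the design, the $\epsilon_i$ are independent, centered and bounded by $2M$. The squared $\|\cdot\|_n$-norms of the columns of $W$ sum to $\|W\|_F^2/n$. Hence $\|W\epsilon\|_n\le3M\delta\|W\|_F$, except with probability $2e^{-\ell}$. After a union bound, for all $j$ and $\tau$,
$$\|W_{j\tau}\mathbf y-S_j\partial_jf_\rho\|_n\le R_jB_j(W_{j\tau})+\Lambda V_j(W_{j\tau}).\tag{10}$$

So $f^j=\partial_jf_\rho$, $r_j=R_j$ is feasible in (4). The program separates over $j$, and therefore every solution has $r_j\le R_j$. Adding (10) to the constraint in (4), and using $R_j\le\Lambda\tau$, proves the bound. ∎

It remains to exhibit one good matrix in (3). We obtain it by sampling a population weight. Call $w\in L^2_{\rho_X}(Q;\mathbb H_j)$ an *$(a,b)$-weight* if
$$E\|w\|^2\le a^2,\qquad Ew=0,\qquad E[w\otimes\psi_{jk}]=0\ \ (k\ne j),\qquad\|E[w\otimes\psi_{jj}]-L^{1/2}\|\le b.$$

#### 3.1.3 Sample Error Estimation

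**Proposition 3.** *Suppose $\delta\le1$ and an $(a,b)$-weight exists. Then, except with probability $2(p+3)e^{-\ell}$, we have $\|L_n^{1/2}-L^{1/2}\|\le2\sqrt\delta$ and*
$$\mathcal A_j(\tau)\le\tau b+27a\delta+2\tau\sqrt\delta\qquad(\tau\in\mathcal T).$$

*Proof.* Put $w'=w\mathbf 1\{\|w\|\le a/\delta\}$, so that $E\|w-w'\|\le a\delta$. Apply (7), with the Hilbert–Schmidt norm on operators, to the following $p+3$ variables:

* $w'$ and $w'\otimes\psi_{jk}$ for $1\le k\le p$, with $\sigma=a$;
* $\|w'\|^2$, with $\sigma=a^2/\delta$;
* $K_{j,x}\otimes K_{j,x}$, with $\sigma=1$.

With $\bar w=\frac1n\sum_iw'(x_i)$, we obtain $\|L_n-L\|\le4\delta$ and
$$\|\bar w\|\le5a\delta,\qquad\frac1n\sum_i\|w'(x_i)\|^2\le5a^2,\qquad\Big\|\frac1n\sum_iw'(x_i)\otimes\psi_{jk}(x_i)-E[w\otimes\psi_{jk}]\Big\|\le5a\delta.$$
Operator monotonicity of the square root gives $\|L_n^{1/2}-L^{1/2}\|\le\|L_n-L\|^{1/2}\le2\sqrt\delta$.

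Let $w_i=w'(x_i)-\bar w$ and $T_k=\frac1n\sum_iw_i\otimes\psi_{jk}(x_i)$. Then
$$\sum_iw_i=0,\qquad\frac1n\sum_i\|w_i\|^2\le5a^2,\qquad\|T_k-E[w\otimes\psi_{jk}]\|\le10a\delta.$$
Take the polar decomposition $S_j=OL_n^{1/2}$, where $\|O\|\le1$, and define
$$Wv=O\Big(\frac1n\sum_iv_iw_i\Big).$$
We have $W\mathbf1=0$ and $W\Psi_{jk}=OT_k$. The $i$-th column of $W$ has squared Euclidean norm at most $\|w_i\|^2/n$, so $\|W\|_F^2\le5a^2$. Consequently,
$$B_j(W)\le\|T_j-L_n^{1/2}\|\le b+10a\delta+2\sqrt\delta,\qquad V_j(W)\le(10+3\sqrt5)a\delta\le17a\delta.$$
Since $\tau\le1$, the claim follows. ∎

#### 3.1.4 Approximation Error Estimation

**Proposition 4.** *For every $b>0$ there is an $(a,b)$-weight with $a=C_2(\sqrt{2c_\rho}/b)^\beta$.*

*Proof.* Consider the set of operators on $\mathbb H_j$
$$\mathcal C=\{TU+D:\ T:L^2_{\rho_X}\to\mathbb H_j,\ \|T\|_{HS}\le a,\ \|D\|\le b\}.$$
It is convex. It is also compact in the weak operator topology, being the sum of an operator norm ball and a continuous image of a weakly compact Hilbert–Schmidt ball.

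We claim that $L^{1/2}\in\mathcal C$. By the separation theorem, it suffices to prove $\lambda(L^{1/2})\le\sup_{\mathcal C}\lambda$ for every linear functional $\lambda$ continuous in this topology. Such a functional is the trace pairing with a finite rank operator. By the singular value decomposition, it has the form
$$\lambda(A)=\sum_{k=1}^m\sigma_k\langle Ag_k,e_k\rangle,$$
with $\sigma_k\ge0$ and orthonormal families $(g_k)$ and $(e_k)$. Maximizing over $T$ and $D$ separately gives
$$\sup_{\mathcal C}\lambda=a\Big(\sum_k\sigma_k^2\|Ug_k\|_\rho^2\Big)^{1/2}+b\sum_k\sigma_k.\tag{11}$$

For $s\ge0$ we have $s\le b+b^{-\beta}s^{1+\beta}$. Combining this with (9) and the Cauchy–Schwarz inequality,
$$\lambda(L^{1/2})\le\sum_k\sigma_k\|g_k\|_\rho\le b\sum_k\sigma_k+C_2b^{-\beta}\Big(\sum_k(c_\rho N(g_k))^\beta\Big)^{1/2}\Big(\sum_k\sigma_k^2\|Ug_k\|^2_\rho\Big)^{1/2}.$$
Since $\beta\ge1$, Proposition 1 gives $\sum_k(c_\rho N(g_k))^\beta\le(2c_\rho)^\beta$. So the right side is at most (11), and the claim follows.

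Choose $T$ with $\|T\|_{HS}\le a$ and $\|TU-L^{1/2}\|\le b$. The Hilbert–Schmidt operator $TP$ has a kernel $w$, meaning that $TPF=E[wF]$ and $E\|w\|^2=\|TP\|_{HS}^2\le a^2$. The projection $P$ annihilates functions that do not depend on $x^j$. Hence $Ew=0$, and $E[w\otimes\psi_{jk}]=0$ for $k\ne j$. Finally, $E[w\otimes\psi_{jj}]=TU$. ∎

#### 3.1.5 Convergence Rate

**Proof of Theorem 1.** Put $\varepsilon(\tau)=c_\rho^{(1-\gamma)/2}\tau^{1-\gamma}\delta^\gamma$ and $h_j=f^j_{\mathcal Z}-\partial_jf_\rho$. Let $\tau_j$ be the smallest element of $\mathcal T$ that is at least $R_j/\Lambda$. Then $\tau_j\le2(R_j/\Lambda+1/p)$. On the event of Proposition 2, we have $\|h_j\|_{K_j}\le2\Lambda\tau_j$.

If $\delta>1$, this already gives $\sup|h_j|\le2\Lambda\varepsilon(\tau_j)$, and (5) follows.

Suppose $\delta\le1$. For each $j$ and $\tau\in\mathcal T$, apply Propositions 4 and 3 with $b=\varepsilon(\tau)/\tau$. Since $\beta\gamma=1-\gamma$, we have $a\delta=2^{\beta/2}C_2\,\varepsilon(\tau)$. Since $\gamma\le1/2$, we have $\tau\sqrt\delta\le\varepsilon(\tau)$. Therefore
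$$\mathcal A_j(\tau)\le C_3\,\varepsilon(\tau),\qquad C_3=3+54C_2 .$$
The total failure probability, including that of Proposition 2, is at most $2p^2(p+4)e^{-\ell}\le\eta$. On the remaining event,
$$\|h_j\|_n\le2C_3\Lambda\varepsilon(\tau_j),\qquad\|h_j\|_\rho\le\|h_j\|_n+2\sqrt\delta\,\|h_j\|_{K_j}\le(2C_3+4)\Lambda\varepsilon(\tau_j).$$
This proves (5) in both norms.

Finally, $\sum_j(R_j/\Lambda+1/p)\le2$ and $2-2\gamma\ge1$. Hence $\sum_j(R_j/\Lambda+1/p)^{2-2\gamma}\le4$, which gives (6). ∎

**Remark 1.** The rate (6) can be attained without a bound on $R$. Replace $\Lambda$ in (4) by $M+\sum_kr_k$, which keeps the program convex. By (10) with $\Lambda=M+R$, the true gradient is feasible, so every solution has $\sum_jr_j\le R$. The proof above then applies with $\max\{R_j,r_j\}$ in place of $R_j$. It gives (6) with $\Lambda=M+R$ and a larger absolute constant. We do not claim $\|f^j_{\mathcal Z}\|_{K_j}\le R_j$ for this variant.

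### 3.2 Convergence Analysis in the Manifold Setting

We apply Theorem 1 in each chart and then fit one sparse vector field to the results.

**Proof of Theorem 2.** Put $\eta'=\eta/(3N)$ and $\ell'=\log(2/\eta')$. In this proof, (7) is used with $\ell'$ in place of $\ell$, and $C$ may depend on $c_\rho$, $K$ and the charts. If $\ell'>n$, the bound is trivial from the norm constraint on the estimator, so assume $\ell'\le n$.

Fix a chart $\varphi$. Suppose its image has mass $\mu>0$ and contains $n'\geq1$ sample points. Let $F=f_\rho\circ\varphi$. For $1\le k\le d$,
$$\partial_kF(u)=\vec f_\rho(\varphi(u))\cdot\partial_k\varphi(u)=\big\langle\vec f_\rho,\ K_{\varphi(u)}\,\partial_k\varphi(u)\big\rangle_{\mathbb H_K^p}.$$
For a sufficiently large constant $\kappa\ge1$, the kernels
$$\widetilde K_k(u,v)=\kappa^{-2}K(\varphi(u),\varphi(v))\ \partial_k\varphi(u)\cdot\partial_k\varphi(v)$$
satisfy (K). The preceding representation shows that $\|\partial_kF\|_{\widetilde K_k}\le\kappa\Lambda$.

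Condition on which sample points fall in the image of $\varphi$. Their coordinates $u_i=\varphi^{-1}(x_i)$ are then i.i.d. with density
$$\mu^{-1}\frac{d\rho_X}{dV}(\varphi(u))\sqrt{\det(D\varphi^TD\varphi)}.$$
This density satisfies (D$_\theta$) with constant $C/\mu$. Solve (4) for these points in dimension $d$, with parameters $d\kappa\Lambda$ and $\eta'$, and call the result $\widehat F$. Define
$$\mathbf g_i=D\varphi(D\varphi^TD\varphi)^{-1}\widehat F\quad\text{evaluated at }u_i .$$
The same matrix maps $\nabla F(u_i)$ to $\vec f_\rho(x_i)$. The RKHS norm bound and the empirical bound of Theorem 1 therefore give, with confidence $1-\eta'$,
$$\frac1n\sum_{x_i\in\operatorname{im}\varphi}|\mathbf g_i-\vec f_\rho(x_i)|^2\le C\Lambda^2\min\Big\{\frac{n'}n,\ \Big(\frac{n'}{n\mu}\Big)^{1-\gamma}\Big(\frac{\ell'}n\Big)^\gamma\Big\}.\tag{12}$$
Apply (7) to the indicator of the image, with $\sigma^2=\max\{\mu,\ell'/n\}$. With confidence $1-\eta'$, it gives $n'/n\le5\max\{\mu,\ell'/n\}$. Use the second term of the minimum if $\mu\ge\ell'/n$, and the first term otherwise. In both cases (12) is at most $C\Lambda^2(\ell'/n)^\gamma$.

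For each $x_i$, keep the vector $\mathbf g_i$ from the first chart containing it, and define
$$\vec f_{\mathcal Z}\in\arg\min\Big\{\frac1n\sum_i|\vec f(x_i)-\mathbf g_i|^2:\ \sum_j\|f^j\|_K\le\Lambda\Big\}.$$
Since $\vec f_\rho$ is feasible, summing (12) over the charts gives $\|\vec f_{\mathcal Z}-\vec f_\rho\|_n^2\le C\Lambda^2(\ell'/n)^\gamma$.

By (7), the empirical and population covariance operators of $K$ differ by at most $C\sqrt{\ell'/n}$ with confidence $1-\eta'$. Also $\sum_j\|f^j_{\mathcal Z}-f^j_\rho\|_K^2\le4\Lambda^2$. Hence
$$\|\vec f_{\mathcal Z}-\vec f_\rho\|_\rho^2\le\|\vec f_{\mathcal Z}-\vec f_\rho\|_n^2+C\Lambda^2\sqrt{\ell'/n}\le C\Lambda^2(\ell'/n)^\gamma.$$
The failure probability is at most $(2N+1)\eta'\le\eta$. The first inequality of the theorem holds because $(d\Phi)^*$ is a contraction and $(d\Phi)^*d\Phi$ is the identity. ∎

## 4. Lower Bounds

### 4.1 Minimax Optimality

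We use [25, Theorem 2.5] with $\alpha=1/64$. Suppose that $J\ge2$, that the targets of the sample laws $P_0,\dots,P_J$ are pairwise at distance at least $2\varepsilon$, and that $\mathrm{KL}(P_k,P_0)\le\frac1{64}\log J$ for all $k$. Then the minimax error is at least $\varepsilon$.

**Proof of Theorem 3.** Fix a smooth function $\phi$ on $[0,1]$ with $|\phi|,|\phi'|,|\phi''|\le1$, such that $\phi(t)=c_0t$ on $[0,\frac14]$ for some $c_0>0$, and $\phi=0$ on $[\frac12,1]$. Let $\zeta(t)=6t(1-t)\mathbf 1_{[0,1]}(t)$. For $m\in\{1,p\}$ put
$$h=\tfrac14\min\Big\{1,\frac{\log(2m)}n\Big\}^{1/(3+\theta)},\qquad q_h(t)=h^\theta\zeta(t/h)+2(1-h^{1+\theta})\zeta(2t-1).$$
Then $q_h$ is a probability density, bounded by $3$ and $\theta$-Hölder with constant $30$. It gives mass $h^{1+\theta}$ to $[0,h]$ and the remaining mass to $[\frac12,1]$.

Let the coordinates be independent, the first $m$ with density $q_h$ and the others uniform. Let $y\in\{-1,1\}$ have regression function $0$, or one of the $J=2m$ functions $\pm\phi(x^j)$ with $j\le m$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
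$$\mathrm{KL}(P_k,P_0)\le nE\phi(x^j)^2\le nh^{3+\theta}\le\tfrac1{64}\log J.$$
The gradients are pairwise at distance at least $c_0h^{(1+\theta)/2}$.

For (a), take $m=p$ and $K_j(x,u)=\phi'(x^j)\phi'(u^j)$. For the Euclidean part of (b), take $m=1$ and the common kernel $\phi'(x^1)\phi'(u^1)$. In both cases (K) holds and $R\le1$.

On a manifold, take $m=1$ and a chart $\varphi$ with image in the interior of $X$. Let $\rho_X$ be the image under $\varphi$ of the density $q_h(u^1)\prod_{k\ge2}\zeta(u^k)$. This density vanishes on the boundary of the cube, so $d\rho_X/dV$ is bounded and $\theta$-Hölder on $X$, uniformly in $h$. Choose $f\in C^\infty(X)$ with $|f|\le1$ and $f\circ\varphi=\frac12\phi(u^1)$. Put $\vec f=d\Phi(\nabla_Xf)$ and $K(x,u)=\vec f(x)\cdot\vec f(u)$. Each component of $\vec f$ has RKHS norm at most $1$, so the regression functions $0$ and $\pm f/p$ are admissible. The divergence bound is unchanged, and the separation changes by a factor depending only on $X$.

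For (c), take $m=1$, the common kernel of the Euclidean case, and the value of $h$ for $\theta=0$. Let $\rho_X$ be uniform on
$$X=\big([0,h]\cup[\tfrac12,1]\big)\times[0,1]^{p-1}.$$
Its density is constant on $X$ and lies between $1$ and $2$. Moreover $\rho_X\{d(x,\partial X)<t\}\le8pt$. Thus the conditions of [1] hold for every Hölder exponent. Here $E\phi(x^1)^2\le h^3$ and the separation is at least $c_0h^{1/2}$, which proves (c). ∎

### 4.2 Kernel Matrix Algorithms

We construct a random problem in which the data and the kernel matrix carry no information about the sign of $f_\rho$.

**Proof of Theorem 4.** Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^p$. Let $\Pi'$ consist of its points that have no other point within distance $2$; this is Matérn's hard-core process [26]. Fix a nonzero smooth odd function $\chi$ supported in the open unit ball, and put
$$\Gamma(x)=\sum_{z\in\Pi'}\chi(x-z).$$
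The summands have disjoint supports. The pair $(\Gamma(x),\nabla\Gamma(x))$ depends only on the points of $\Pi$ within distance $3$ of $x$. Reflecting $\Pi$ about $x$ shows that this pair has the same law as $(-\Gamma(x),\nabla\Gamma(x))$.

Let $\varepsilon=c'n^{-2/p}\le1$. Choose $c'=c'(p)$ so small that, with probability at least $19/20$, all design points are more than $6\varepsilon$ apart. This is possible by a union bound over pairs. With an independent uniform sign $\sigma$, define
$$F(x)=\varepsilon^2\Gamma(x/\varepsilon),\qquad K(x,u)=\nabla F(x)\cdot\nabla F(u),\qquad y=f_\rho(x)=\sigma F(x)/p .$$
The derivatives of $K$ of order $k\le2$ are bounded by $\varepsilon^{2-k}$ times a constant depending on $\chi$. After multiplying $\chi$ by a small constant, (K) holds and $|f_\rho|\le1$. Also $\|\partial_jF\|_K\le1$, so $R\le1$.

Given a separated design, the pairs $(F(x_i),\nabla F(x_i))$ are independent, and the law of each is invariant under a sign change of its first entry. Hence $\mathcal D=(x_i,y_i,\nabla F(x_i))_{i\le n}$ is conditionally independent of $\sigma$. The output of the algorithm is $A\nabla F(\cdot)$, where the matrix $A=\sum_i\mathbf c_i\nabla F(x_i)^T$ is a function of $\mathcal D$. With probability at least $19/40$ we therefore have $\sigma A_{11}\le0$, and so $\|A-\sigma I/p\|_F\ge1/p$.

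The matrix $\int\nabla\chi\nabla\chi^T$ has smallest eigenvalue $\lambda_0>0$, since $\chi$ is not constant along any direction. Let $N_\varepsilon$ count the points of $\Pi'$ whose unit ball lies in $Q/\varepsilon$. On the event just described, the squared error is
$$\int_Q|(A-\sigma I/p)\nabla F|^2\ge\lambda_0\,p^{-2}N_\varepsilon\,\varepsilon^{p+2}.$$

The cube $Q/\varepsilon$ contains $\lfloor1/(6\varepsilon)\rfloor^p$ disjoint open balls of radius $3$. Independently and with a fixed positive probability, each contains exactly one point of $\Pi$, located within distance $1$ of its center. Such a point is counted by $N_\varepsilon$. So $N_\varepsilon\ge c''\varepsilon^{-p}$ with probability tending to one, for some $c''=c''(p)>0$.

For large $n$, the error is thus at least $c_pn^{-2/p}$ with probability greater than $1/3$, jointly over $\Pi$, $\sigma$ and the design. By Fubini's theorem, the same holds for some fixed $(\Pi,\sigma)$. ∎

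## 5. Algorithm for solving the learning problem

Both stages are finite dimensional. Let $G_{jk}$ be the Gram matrix of $\psi_{jk}(x_1),\dots,\psi_{jk}(x_n)$. Let $G_j$ be the Gram matrix of the $2n$ vectors $\psi_{jj}(x_1),\dots,\psi_{jj}(x_n),K_{j,x_1},\dots,K_{j,x_n}$. Their entries are kernel values, or single or double integrals of a kernel along segments. With $\|\cdot\|_2$ the spectral norm,
$$\|W\Psi_{jk}\|=n^{-1/2}\|WG_{jk}^{1/2}\|_2,\qquad B_j(W)=n^{-1/2}\big\|[W,-I]\,G_j^{1/2}\big\|_2 .$$
Thus (3) is a semidefinite program of size polynomial in $n$ and $p$.

In (4), projecting $f^j$ onto the span of the $K_{j,x_i}$ preserves $S_jf^j$ and does not increase the norm. So (4) reduces to $p$ second order cone programs, each in $n+1$ unknowns.

## 6. Discussion

Under the smoothness assumption of Ye and Xie, the optimal exponent for learning gradients depends on the regularity of the design and not on the dimension. This is compatible with Stone's rate $n^{-1/(p+4)}$ for the gradient of a $C^2$ function. The unit ball of a given RKHS is much smaller than a $C^1$ ball, and the bound $\sum_kN(g_k)\le2$ of Proposition 1 expresses the difference.

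The results have three limitations. First, the estimator costs more to compute than SGL, and it evaluates the kernel away from the sample. Theorem 4 shows that it is necessary to leave the class of kernel matrix algorithms. Second, Theorem 2 requires a known manifold, and we have not proved the same rate for an unknown one. Third, optimality is in the worst case over kernels. Particular kernels may allow faster rates, and we have shown the factor $\log p$ to be necessary only when the coordinates may use different kernels.
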